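# Bandits with a Known Optimal Mean: A Sharp Characterization of Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the best mean reward is known, so that regret can stay bounded over an infinite horizon. The size of this bound has been open since Bubeck, Perchet and Rigollet (2013): the general upper bounds exceed the lower bound $H=\sum_a 1/\Delta_a$ by logarithmic factors. We determine the optimal regret, up to universal constants, for every Gaussian instance with gaps in $[0,1]$ and a unique best arm. It is $H(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the entropy with which $H$ is spread over the dyadic scales of the gaps. The lower bound holds even if all means are known up to a permutation. The upper bound needs only the optimal mean and the scale of the smallest gap. If that scale is unknown too, the price is one additive term $\Delta_{\min}^{-1}\log\log\Delta_{\min}^{-1}$, which cannot be removed.

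## 1 Introduction

A bandit algorithm normally explores forever. An arm that looks best may still be beaten by one that was unlucky early on, and guarding against this costs regret logarithmic in time (Lai and Robbins, 1985).

Side information can change this. The basic case is a *known optimal mean*: the learner knows what performance is attainable, but not which arm attains it. Each arm can then be judged on its own rewards, and exploration can stop. The total regret is finite, and the problem is to find its size.

Let $\Delta_a$ be the gap of arm $a$, and let $H=\sum_a1/\Delta_a$, summed over suboptimal arms. Two-point arguments give a lower bound of order $H$. Bubeck, Perchet and Rigollet (2013) obtained bounded regret when a lower bound $\varepsilon$ on the gaps is also known, and Bubeck and Liu (2013) improved their bound to $O(\sum_a\log(e\Delta_a/\varepsilon)/\Delta_a)$. From the optimal mean alone, Garivier, Ménard and Stoltz (2019) obtained $O(\sum_a\log(e/\Delta_a)/\Delta_a)$.

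Theorem 8 of Bubeck et al. was meant to show that the optimal mean alone does not allow regret $O(1/\Delta)$ with two arms. A note later attached to that paper reports that the proof is incorrect. To our knowledge, no subsequent lower bound separates the optimal regret from $H$. *Is regret $O(H)$ possible, and if not, what replaces it?*

**Our Contributions.** We answer this question instance by instance. Group the arms by the dyadic scale of their gaps, and let $\mathrm{Ent}$ be the entropy of the groups' shares of $H$. Every algorithm has regret $\Omega(H(1+\mathrm{Ent}))$, averaged over the labelings of the arms, even if it knows the multiset of means. We give an algorithm that knows only the optimal mean and has regret
$$O\Big(H(1+\mathrm{Ent})+\frac{\log\log(16/\Delta_{\min})}{\Delta_{\min}}\Big).$$
The second term disappears when $\Delta_{\min}$ is known up to a constant factor (Section 3). The entropy can be of order $\log\log K$ with $K$ arms, so regret $O(H)$ is impossible in general.

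We also show that the second term is necessary (Section 4). For two arms and horizon $T$, the optimal worst-case value of $\Delta$ times the regret is $\Theta(\log\log T)$. This gives the separation that Bubeck et al. sought, with the correct rate. Moreover, bounded regret on even one two-armed instance rules out worst-case regret $O(\sqrt T)$.

The lower bounds start from an idea of Slivkins, Xu and Zuo (2025), who explain failures of the greedy algorithm by *decoys*. A finite amount of data can look as though a different model had produced it. They bound the probability of this by a change of measure from a "ghost process", and show that the greedy algorithm never recovers.

Our problem is *self-identifiable* in their terminology: the mean of a suboptimal arm reveals that it is suboptimal. So it has no decoys in their exact sense. However, any algorithm with bounded regret eventually abandons arms for good, which exposes it to the same trap. For $t/\Delta_a^2$ pulls, a better arm can impersonate arm $a$ with probability $e^{-O(t)}$, and it may then be abandoned in the same way. We set one such trap at each scale. An arm is abandoned only once, so the trap probabilities have a bounded sum. This constraint produces the entropy.

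**Discussion.** Our upper bound allows sub-Gaussian noise and any number of optimal arms. The lower bounds concern Gaussian noise and a unique optimal arm. The additive term cannot be necessary on each individual instance, since an algorithm may guess the right scale. We prove that such guesses must obey a Kraft inequality, and our algorithm can implement any guess that does. We do not optimize constants.

**Related Work.** Bounded regret goes back at least to Lai and Robbins (1984). Lattimore and Munos (2014) and Jun and Zhang (2020) obtain it for more general structures. The former also attain $O(\Delta^{-1}\log\log\Delta^{-1})$ on a particular two-armed family, contradicting the logarithmic rate asserted in Theorem 8 of Bubeck et al.

Gap entropy was introduced by Chen and Li (2016) for best-arm identification, with weights $\Delta_a^{-2}$ in place of our $\Delta_a^{-1}$. Chen, Li and Qiao (2017) divide an error probability among scales in proportion to their complexity, an idea that we borrow. Their entropy lower bound concerns monotone algorithms that are correct on all instances, with gaps that are powers of two. Ours must handle algorithms designed for one multiset of means, which could try to detect an impostor by counting arms. Lemma 6 overcomes this obstacle. We claim no new result about identification.

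Our algorithm is built from tests of power one (Robbins, 1970). The iterated-logarithm cost of such tests is due to Farrell (1964), and Lemma 9 is a version of the counting argument of Farrell and of Chen and Li (2015). Random relabeling, and modifying a reward sequence after a prefix, also appear in Simchowitz, Jamieson and Recht (2017).

## 2 Preliminaries: bandits with a known optimal mean

There are $K\ge2$ arms. Each pull of arm $a$ returns an independent reward from $\mathcal N(f(a),1)$. The algorithm knows $\max_af(a)$, which we subtract from all rewards. An *instance* is thus a vector $f\in[-1,0]^K$ with $\max_a f(a)=0$ and $f\ne0$. The gap of arm $a$ is $\Delta_a=-f(a)$, and $\Delta_{\min}$ is the smallest positive gap. Sums $\sum_a$ range over suboptimal arms.

Let $N_a\in\{0,1,\dots,\infty\}$ be the total number of pulls of $a$. The regret is
$$R(f)=\sum_a\Delta_a\,\mathbb E[N_a],$$
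and $R_T(f)$ is the same quantity for the first $T$ rounds. Always playing arm 1 gives zero regret on some labelings. We therefore state instance-wise lower bounds for $\bar R(f)$, the average of $R$ over the $K!$ permutations of $f$.

We draw the rewards of each arm in advance, on an infinite *tape* whose $n$-th entry is returned by the $n$-th pull. The run is then a deterministic function of the tapes and the algorithm's random seed.

**Notation.** The *level* of $x\in(0,1]$ is $k(x)=\lceil\log_2(1/x)\rceil$, so $1/x\le2^{k(x)}<2/x$. Write $k(a)=k(\Delta_a)$ and $k^*=k(\Delta_{\min})$. A *weight sequence* is a nonnegative sequence $(w_k)_{k\ge0}$ with $0<\sum_kw_k\le1$. Logarithms are natural unless marked, and $C$ denotes a universal constant that may change between occurrences.

## 3 Characterization of the optimal regret

We first define the quantity that governs both bounds.

**Definition 1 (Gap entropy).** For an instance $f$, let
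$$H=\sum_a\frac1{\Delta_a},\qquad p_k=\frac1H\sum_{a:\,k(a)=k}\frac1{\Delta_a},\qquad \mathrm{Ent}=\sum_{k:\,p_k>0}p_k\log\frac1{p_k},$$
and put $\Phi(f)=H(1+\mathrm{Ent})$.

By Gibbs' inequality,
$$\Phi(f)=\sum_a\frac{\log(e/p_{k(a)})}{\Delta_a}=\min_w\sum_a\frac{\log(e/w_{k(a)})}{\Delta_a},\tag{3.1}$$
where the minimum is over weight sequences.

**The algorithm.** $\mathtt{Scan}(w)$ takes a weight sequence $w$, which expresses a guess about $k^*$. It works in *passes*. A pass *visits* arms $1,\dots,K$ in order. If all $K$ visits end, the algorithm forgets its data and starts another pass. A visit has two steps.

1. *Choose error probabilities.* Let $k_1\ge\dots\ge k_v$ be the exit levels, defined in step 2, of the earlier visits in this pass. For $0\le d<v$, let $\pi^{(d)}$ be the distribution on levels that places mass proportional to $2^{k_i}$ at $k_i$, for each $i>d$. Set
$$\pi=w+\sum_{d=0}^{v-1}2^{-d-1}\pi^{(d)},\qquad \delta_j=\frac1{12}\sum_{k\ge0}2^{-|j-k|}\pi_k.\tag{3.2}$$

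2. *Run tests $j=0,1,2,\dots$ on the arm.* Test $j$ uses at most $n_j=\lceil8\cdot4^j\log(1/\delta_j)\rceil$ fresh pulls. As soon as their running sum falls below $-h_j$, where $h_j=2^{-j-1}n_j$, the visit ends with *exit level* $j$. If this never happens, the test is passed and test $j+1$ begins.

Since $\pi$ has total mass at most 2, we have $\delta_j>0$ and $\sum_j\delta_j\le1/2$.

**Theorem 1.** *Fix an instance $f$.*

*(a) For every weight sequence $w$, $\mathtt{Scan}(w)$ satisfies*
$$R(f)\le C\Big(\Phi(f)+\frac{\log(e/w_{k^*})}{\Delta_{\min}}\Big).$$
*This also holds for 1-sub-Gaussian rewards.*

*(b) If $f$ has a unique optimal arm, then every algorithm satisfies $\bar R(f)\ge\Phi(f)/1000$.*

**Discussion.** Part (b) includes algorithms designed for $f$. Taking $w_{k^*}=1$ in part (a) shows that the least possible value of $\bar R(f)$ is $\Theta(\Phi(f))$. Hence, once $k^*$ is known, the rest of the multiset of gaps is worth only a constant factor. With no information about $k^*$, the choice $w_k=1/((k+1)(k+2))$ gives the bound in the introduction.

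**Proof Sketch for Theorem 1(a).** A visit to an optimal arm lasts forever with probability at least $1/2$, so it suffices to analyze one pass. A visit that exits at level $k$ costs about $2^k\log(1/\delta_k)$. By (3.1), we would like $\delta_k$ to be about $p_k$, and $\pi^{(0)}$ is a running estimate of $p$. Its estimation errors cost $O(H)$ in total.

The first few exits at each level must rely on $w$. Their costs form a geometric sum dominated by level $k^*$. Finally, an optimal arm may exit at a very large level and distort the estimate. The distributions $\pi^{(d)}$ correct for this by discarding the $d$ largest exits. The full proof is in Appendix A.

**Proof Sketch for Theorem 1(b).** Call arm $a$ cheap if $\mathbb E[N_a]\le t/\Delta_a^2$. With constant probability, $N_a$ then lies in a window around $\Delta_a^{-2}$. We generate the tapes so that each arm in a pool of better arms is *masked* with probability $e^{-O(t)}$, meaning that its initial rewards follow the typical law of arm $a$.

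The algorithm cannot tell $a$ from the masked arms without pulling them beyond the window. Since it often leaves $a$ inside the window, it must leave a constant fraction of the masked arms there too. Windows of different levels have little overlap, so only $e^{O(t)}$ levels contain a cheap arm. Summing over $t$ gives a weight sequence, and (3.1) finishes the argument. The full proof is in Appendix B.

## 4 The price of an unknown smallest gap

We now show that the dependence on $w$ in Theorem 1(a) reflects a trade-off faced by every algorithm.

**Theorem 2.**

*(a) Fix $K\ge2$ and gaps $\Delta_3,\dots,\Delta_K\in(0,1]$. Let $f_x=(0,-x,-\Delta_3,\dots,-\Delta_K)$. For every algorithm there is a weight sequence $w$ such that*
$$\bar R(f_x)\ge\frac{\log(e/w_{k(x)})}{1000\,x}\qquad\text{for all }x\in(0,1].$$

*(b) Let $K=2$. As $T\to\infty$,*
$$\inf_{\text{algorithms}}\ \sup_f\ \Delta_{\min}\,R_T(f)=\Theta(\log\log T),$$
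*whether or not the algorithm knows $T$.*

*(c) Let $K=2$. If an algorithm has $R(f)<\infty$ for some instance $f$, then*
$$\limsup_{T\to\infty}\frac{\sup_gR_T(g)}{\sqrt{T\log\log T}}>0.$$
*Conversely, one algorithm has finite regret on all instances and $\sup_gR_T(g)=O(\sqrt{T\log\log T})$.*

**Discussion.** At most $\sqrt m$ levels have weight $1/\sqrt m$ or more. By part (a), every algorithm therefore has $\bar R(f_x)=\Omega(\log(m)/x)$ throughout all but $\sqrt m$ of the first $m$ levels. The iterated logarithm is thus paid at almost every scale.

For two arms, Theorems 1(a) and 2(a) describe all achievable functions $\bar R$ up to a constant factor: every algorithm is matched, on all instances simultaneously, by some $\mathtt{Scan}(w)$.

**Proof Sketch.** The ghost process raises the arm with gap $x$ to mean zero. If this arm is typically abandoned after about $t/x^2$ pulls, the same happens under the ghost with probability $e^{-O(t)}$. The ghost does not depend on $x$, so we can add these probabilities over levels. See Appendix C.

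## 5 Examples

**Only the optimal mean is known.** Take $w_k=1/((k+1)(k+2))$. Theorem 1(a) and (3.1) give
$$R(f)\le C\sum_a\frac{\log\log(16/\Delta_a)}{\Delta_a}.$$
Even this weakened form replaces the logarithm of Garivier et al. (2019) by an iterated logarithm. The full bound can be smaller still. If all suboptimal arms have gap $\Delta$, it is $O((K+\log\log(16/\Delta))/\Delta)$.

**A bound $\varepsilon\le\Delta_{\min}$ is known.** Take $w_{k(\varepsilon)-d}=1/((d+1)(d+2))$ for $0\le d\le k(\varepsilon)$, and zero elsewhere. Then
$$R(f)\le C\sum_a\frac{\log\log(16\Delta_a/\varepsilon)}{\Delta_a},$$
which improves the bound of Bubeck and Liu (2013) in the same way.

**All gaps are known.** Take one optimal arm and $2^{m-k}$ arms of gap $2^{-k}$, for $k=1,\dots,m$. Then $K=2^m$ and $\mathrm{Ent}=\log m$. Every algorithm has $\bar R(f)=\Omega(H\log\log K)$.

This is the largest possible separation from $H$. Indeed, $\sum_kp_k2^{k^*-k}\le K2^{k^*}/H\le2K$, so Jensen's inequality gives $\sum_kp_k(k^*-k)\le\log_2(2K)$. Using $w_{k^*-d}=1/((d+1)(d+2))$ in (3.1), and Jensen's inequality again, yields $\mathrm{Ent}\le2\log(2+\log_2(2K))$.

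## 6 Conclusions

With a known optimal mean and a unique best arm, the optimal regret is of order $H(1+\mathrm{Ent})$. An algorithm can learn the distribution of gap scales at a constant-factor cost. Only the smallest scale carries an additional price.

Three questions remain. The first is the optimal regret with many optimal arms, where our upper bound holds but need not be tight. The second is an instance-wise characterization at each finite horizon. The third is whether a similar entropy governs other self-identifiable structures.

# APPENDICES

## A Upper bound: Proof of Theorem 1(a)

### A.1 A single test

**Lemma 3.** *Condition on the history at the start of test $j$ on an arm with gap $\Delta$.*

*(i) If $\Delta=0$, the test ends the visit with probability at most $\delta_j$.*

*(ii) If $\Delta\ge2^{-j}$, the test is passed with probability at most $2^{-4^j\Delta^2}$.*

*(iii) The expected regret of the test is at most $C\,2^j\log(1/\delta_j)$.*

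*Proof.* Let $S_s$ be the sum of the next $s$ entries of the arm's tape. If $\Delta=0$, the sub-Gaussian maximal inequality gives
$$\Pr\Big[\min_{s\le n_j}S_s<-h_j\Big]\le e^{-h_j^2/(2n_j)}=e^{-n_j4^{-j}/8}\le\delta_j.$$
This proves (i). For $\Delta>0$ and $s\ge2h_j/\Delta$, the sub-Gaussian tail bound gives
$$\Pr[S_s\ge-h_j]\le e^{-s\Delta^2/8}.\tag{A.1}$$
If $\Delta\ge2^{-j}$, we may take $s=n_j$. Since $\delta_j\le1/2$, this proves (ii).

For (iii), note that $h_j\le5\cdot2^j\log(1/\delta_j)$. If $\Delta\le2^{-j}$, the regret is at most $\Delta n_j\le2h_j$. Otherwise, summing (A.1) bounds the expected length of the test by $2h_j/\Delta+1+8/\Delta^2$. Its expected regret is then at most $2h_j+1+8\cdot2^j$. ∎

### A.2 A single pass

By Lemma 3(i), a visit to an optimal arm ends with conditional probability at most $1/2$. So a pass ends with probability at most $1/2$. Each pass starts afresh, and hence $R(f)\le2R^{\rm pass}$, where $R^{\rm pass}$ is the expected regret of the first pass.

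All remaining notation refers to this pass. Let $F$ be the number of visits to optimal arms that end. Then $\Pr[F\ge i]\le2^{-i}$, so $\mathbb E[F]\le1$. Let $V$ be the set of suboptimal arms visited. For $a\in V$, define:

- $J_a$, its exit level, and $\ell_a=\min(J_a,k^*)$;
- $\delta^a$, the sequence (3.2) used in its visit;
- $F_a\le F$, the number of visits to optimal arms that precede it.

Let $j\ge k(a)$ and $i\ge1$. To reach test $j+i$, arm $a$ must pass test $j+i-1$. Lemma 3(ii) therefore gives
$$\Pr[J_a\ge j+i\mid\text{history}]\le2^{-4^{i-1}},\tag{A.2}$$
where the history is taken at the start of the visit or at the start of its test $j$. In particular, $J_a$ is almost surely finite.

Apply (A.2) with $j=k(a)$, and use $(1+i)2^{-i}\le1$ for exits below $k(a)$. Conditionally on the history at the start of the visit,
$$\mathbb E\big[2^{J_a}(1+|J_a-k(a)|)\mid\text{history}\big]\le C/\Delta_a.\tag{A.3}$$
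The same bound holds for $\ell_a$, because $\ell_a\ne J_a$ implies $k(a)\le\ell_a<J_a$.

**Lemma 4.** *Let $c_a=2^{\ell_a}\log(1/\delta^a_{\ell_a})$. Then $R^{\rm pass}\le C\,\mathbb E\sum_{a\in V}c_a$.*

*Proof.* By (3.2), $\delta_j\ge2^{-|j-j'|}\delta_{j'}$. Since $\delta_{j'}\le1/2$,
$$\log(1/\delta_j)\le(1+|j-j'|)\log(1/\delta_{j'}).$$
By Lemma 3(iii), it suffices to charge $2^j\log(1/\delta_j^a)$ whenever test $j$ starts on a suboptimal arm $a$. The tests $j\le\ell_a$ are charged at most $c_a\sum_{i\ge0}(1+i)2^{-i}=4c_a$ in total.

Further tests occur only if test $k^*$ starts. At that moment $\ell_a=k^*$, and $c_a$ is determined. By (A.2), the conditional expectation of all further charges is at most
$$c_a\sum_{i\ge1}2^i(1+i)2^{-4^{i-1}}\le Cc_a.\qquad∎$$

### A.3 Completing the proof

List the arms of $V$ that share a value of $\ell_a$ in order of their visits. Let $i_a\ge1$ be the position of $a$ in its list. Call $a$ *early* if $i_a<2(F+1)$, and *late* otherwise.

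**Early arms.** Each list has at most $2F+1$ early arms. For $\ell\le k^*$, we always have $\delta_\ell\ge2^{-(k^*-\ell)}w_{k^*}/12$. Hence
$$\mathbb E\sum_{a\text{ early}}c_a\le3\sum_{\ell\le k^*}2^\ell\Big(\log\frac{12}{w_{k^*}}+k^*-\ell\Big)\le C\,\frac{\log(e/w_{k^*})}{\Delta_{\min}}.\tag{A.4}$$

**Late arms.** Put $Z=\sum_{a\in V}2^{J_a}$. Fix a late arm $a$, and write $\ell=\ell_a$, $i=i_a$ and $d=F_a$. At least $i-1>d$ visits precede it, so $\pi^{(d)}$ is defined.

Deleting the $d$ largest exits removes at least as much weight as deleting the $d$ exits of optimal arms. The normalizing constant of $\pi^{(d)}$ is therefore at most $Z$. At least $i-1-d\ge i/2$ of the retained exits have a level $k\ge\ell$, and each of these satisfies $2^k2^{-|k-\ell|}=2^\ell$. Thus (3.2) gives
$$\delta_\ell^a\ge\frac{i\,2^\ell}{48\cdot2^d\,Z}.$$

Let $q_\ell=\frac13\sum_kp_k2^{-|\ell-k|}$, so that $\sum_\ell q_\ell\le1$. Put $x_\ell=q_\ell Z/2^\ell$. With $\log_+=\max(\log,0)$, the last display implies
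$$c_a\le2^{\ell_a}\Big(F_a+\log\frac{48}{q_{\ell_a}}\Big)+2^{\ell_a}\log_+\frac{x_{\ell_a}}{i_a}.$$
The pairs $(\ell_a,i_a)$ are distinct, and
$$\sum_{i\ge1}\log_+(x/i)\le\int_0^x\log(x/s)\,ds=x.$$
So the $\log_+$ terms sum to at most $\sum_\ell2^\ell x_\ell\le Z$. Using $q_\ell\ge p_{k(a)}2^{-|\ell-k(a)|}/3$, we obtain
$$\sum_{a\text{ late}}c_a\le Z+\sum_{a\in V}2^{\ell_a}\Big(F_a+\log\frac{144}{p_{k(a)}}+|\ell_a-k(a)|\Big).$$

The variable $F_a$ is determined when the visit to $a$ starts, and $\mathbb E[F_a\mathbf 1_{a\in V}]\le1$. Taking expectations with (A.3) gives
$$\mathbb E\sum_{a\text{ late}}c_a\le C\sum_a\frac{\log(e/p_{k(a)})}{\Delta_a}=C\,\Phi(f).$$
Together with (A.4) and Lemma 4, this proves Theorem 1(a). ∎

## B Lower bound: Proof of Theorem 1(b)

Let the algorithm interact with $K$ *labels*, assigned to the arms by an independent uniformly random bijection. Its expected regret is then $\bar R(f)$, and arms with equal means play symmetric roles. We may assume $\bar R(f)<\infty$.

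Let $a^*$ be the optimal arm. For a suboptimal arm $a$ and a parameter $t\ge1$, put
$$z_a=\Delta_a^2\,\mathbb E[N_a],\qquad I_a=\Big(\frac1{16\Delta_a^2},\ \frac{8t}{\Delta_a^2}\Big].$$

We use two elementary facts.

**(F1)** The total variation distance between $\mathcal N(0,1)^{\otimes n}$ and $\mathcal N(-x,1)^{\otimes n}$ is at most $x\sqrt n/2$. This is Pinsker's inequality.

**(F2)** Fix $N$ and $0<\alpha\le\tau$. The values $x$ with $N\in(\alpha/x^2,\tau/x^2]$ occupy at most $2+\log_4(\tau/\alpha)$ levels. Indeed, $\log_2(1/x)$ is confined to an interval of length $\log_4(\tau/\alpha)$. For the windows $I_a$, the bound is $2+\log_4(128t)\le6t$.

### B.1 Where an arm is abandoned

**Lemma 5.** *Every suboptimal arm has $z_a\ge3/128$. If $z_a\le t$, then $\Pr[N_a\in I_a]\ge1/4$.*

*Proof.* Let $n=\lfloor\Delta_a^{-2}/16\rfloor$. Set $Y=1$ if $a$ is the first of $a,a^*$ to receive $n+1$ pulls. Set $Y=-1$ if $a^*$ is the first, and $Y=0$ if neither receives that many. Since regret is finite, $a^*$ is pulled infinitely often almost surely. Hence $Y\ne0$ almost surely.

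Consider the ghost process in which the mean of $a$ is raised to zero. There, $\mathbb E[Y]=0$ by symmetry. The variable $Y$ depends on the tape of $a$ only through its first $n$ entries. By (F1), their laws under the two processes are within total variation $1/8$. Under the true process we therefore have $\mathbb E[Y]\ge-1/4$, so
$$\Pr\big[N_a>\Delta_a^{-2}/16\big]\ge\Pr[Y=1]\ge3/8.$$
This gives the first claim. If $z_a\le t$, Markov's inequality gives $\Pr[N_a>8t/\Delta_a^2]\le1/8$, and the second claim follows. ∎

### B.2 Better arms are abandoned in the same window

**Lemma 6.** *Suppose $z_a\le t$. Let $B$ be a set of $n\ge1$ other arms, each with gap at most $\Delta_a$. Then*
$$\sum_{b\in B}\Pr[N_b\in I_a]\ge\frac{n\,e^{-11t}}{256}-1.$$

*Proof.* Let $L=\lfloor8t/\Delta_a^2\rfloor$ and $\eta=e^{-11t}$. Split each tape into its *prefix*, the first $L$ entries, and its *suffix*. Let $P_c$ be the law of the prefix of arm $c$.

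**Step 1: masking.** For a prefix $y$, let $D(y)=\sum_{i\le L}(y_i+\Delta_a)$, and let $G=\{D\ge-2\sqrt L\}$. Under $P_a$ we have $D\sim\mathcal N(0,L)$, so $P_a(G)\ge7/8$. Put $Q=P_a(\cdot\mid G)$.

For $b\in B$, write $\theta=\Delta_a-\Delta_b\in[0,\Delta_a]$. On $G$,
$$\frac{dP_b}{dP_a}=e^{\theta D-L\theta^2/2}\ge e^{-2\sqrt{8t}-4t}\ge e^{-10t}.$$
Thus $P_b\ge\eta Q$ as measures.

We may therefore generate the tapes as follows. Each $b\in B$ is independently *masked* with probability $\eta$. Its prefix is drawn from $Q$ if it is masked, and from $(P_b-\eta Q)/(1-\eta)$ otherwise. Arm $a$ is masked when its prefix lies in $G$. All suffixes and all other tapes are drawn as usual. The joint law of the tapes is unchanged.

Let $S$ be the set of masked arms. Given $S$, their prefixes are independent draws from $Q$. By Lemma 5,
$$\Pr[a\in S,\ N_a\in I_a]\ge1/8.\tag{B.1}$$

**Step 2: searching among the masked arms.** Define
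$$X=|\{c\in S:N_c\in I_a\}|,\qquad U=|\{c\in S:N_c\le L\}|.$$
We claim that, for every possible set $s\ni a$ and every $u>0$,
$$\Pr[N_a\in I_a\mid S=s]\le\frac u{|s|}+\frac{\mathbb E[X\mid S=s]}u.\tag{B.2}$$
This is trivial if $u\ge|s|$, so assume $u<|s|$.

Condition on $S=s$, on the seed, and on the labels and tapes of all arms outside $s$. Let $\rho$ be the bijection from the remaining labels to $s$. Condition also on the suffix of each *arm* in $s$, and on the prefix found at each remaining *label*. Given $\rho$, these prefixes are independent draws from $Q$. Their law does not depend on $\rho$, so $\rho$ is still uniform.

The run is now a deterministic function of $\rho$. It needs the value $\rho(\lambda)$ only when label $\lambda$ is pulled for the $(L+1)$-th time. We then say that $\lambda$ is *opened*. The *transcript* is the finite sequence of pairs $(\lambda,\rho(\lambda))$ for the opened labels.

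Any possible transcript, partial or final, occurs exactly when $\rho$ agrees with it. So $\rho$ is conditionally uniform among the bijections that agree with it. This has two consequences.

First, each opening finds a uniformly random arm among those not yet found. If $N_a\le L$ and $U\le u$, then at least $|s|-\lfloor u\rfloor$ openings occur, and none finds $a$. This has probability at most
$$\prod_{i=0}^{|s|-\lfloor u\rfloor-1}\Big(1-\frac1{|s|-i}\Big)=\frac{\lfloor u\rfloor}{|s|}.$$

Second, the final transcript determines the number of pulls of every label, and hence $X$ and $U$. If it does not contain $a$, the label of $a$ is uniform among the $U$ unopened labels. Exactly $X$ of these have a pull count in $I_a$. If it contains $a$, then $N_a\notin I_a$. So on $\{U>u\}$, the conditional probability of $N_a\in I_a$ is at most $X/u$.

Adding the two contributions and averaging proves (B.2).

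**Step 3: averaging over the masks.** We have
$$\mathbb E\Big[\frac{\mathbf 1_{a\in S}}{|S|}\Big]\le\mathbb E\Big[\frac1{1+\mathrm{Bin}(n,\eta)}\Big]\le\frac1{n\eta}.$$
Take $u=n\eta/16$. Then (B.1) and (B.2) give $1/8\le1/16+\mathbb E[X]/u$, so $\mathbb E[X]\ge n\eta/256$. The lemma follows because $X\le1+|\{b\in B:N_b\in I_a\}|$. ∎

### B.3 From windows to entropy

**Lemma 7.** *For every $t\ge1$, at most $e^{20t}$ levels contain an arm with $z_a\le t$.*

*Proof.* Suppose $m\ge2$ levels do, and choose one such arm from each. Put $n=\lfloor m/2\rfloor$. Let $A$ consist of the $n$ chosen arms with the largest gaps, and $B$ of the $n$ with the smallest gaps. Lemma 6 and (F2) give
$$n\Big(\frac{ne^{-11t}}{256}-1\Big)\le\sum_{b\in B}\sum_{a\in A}\Pr[N_b\in I_a]\le6tn.$$
Thus $n\le1792\,te^{11t}$, and $m\le2n+1\le e^{20t}$. ∎

**Lemma 8.** *Let $y_k\in[3/128,\infty]$ for $k\ge0$. Suppose $|\{k:y_k<t\}|\le e^{20t}$ for every integer $t\ge1$. Then some weight sequence satisfies $y_k\ge\log(e/w_k)/1000$ for all $k$.*

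*Proof.* If all $y_k$ are infinite, any weight sequence works. Otherwise, set $w_k=e^{-21(\lfloor y_k\rfloor+1)}$, with $w_k=0$ when $y_k=\infty$. Grouping levels by $t=\lfloor y_k\rfloor+1$ gives $\sum_kw_k\le\sum_{t\ge1}e^{-t}<1$. Also, $\log(e/w_k)\le22+21y_k\le1000y_k$. ∎

**Proof of Theorem 1(b).** Let $y_k$ be the least $z_a$ among arms of level $k$, or $\infty$ if there are none. Lemmas 5 and 7 verify the hypotheses of Lemma 8. With the resulting $w$, equation (3.1) gives
$$\bar R(f)=\sum_a\frac{z_a}{\Delta_a}\ge\frac1{1000}\sum_a\frac{\log(e/w_{k(a)})}{\Delta_a}\ge\frac{\Phi(f)}{1000}.\qquad∎$$

## C Unknown smallest gap: Proof of Theorem 2

Designate one arm. Let $\mathbb P_x$ be the law under which it has mean $-x$, with all other means fixed. The ghost process is $\mathbb P_0$. Call $N\in\{0,1,\dots,\infty\}$ a *stopping count* if, for every $L$, the event $\{N\le L\}$ depends on the designated tape only through its first $L$ entries. The number of pulls of the designated arm is a stopping count, over a finite or an infinite horizon.

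**Lemma 9.** *Let $N$ be a stopping count, $\beta\in(0,1]$ and $\tau\ge1$. The number of levels containing some $x$ with*
$$\mathbb P_x\big[\beta^2/x^2<N\le\tau/x^2\big]\ge\beta$$
*is at most $\beta^{-2}e^\tau\big(2+\log_4(\tau/\beta^2)\big)$.*

*Proof.* The displayed event $E_x$ depends on the designated tape only through its first $L=\lfloor\tau/x^2\rfloor$ entries. On these entries, $d\mathbb P_x/d\mathbb P_0$ has second moment $e^{Lx^2}\le e^\tau$ under $\mathbb P_0$. By Cauchy–Schwarz, $\mathbb P_0[E_x]\ge\beta^2e^{-\tau}$. Choose one $x$ from each qualifying level, sum these probabilities, and apply (F2). ∎

### C.1 Proof of Theorem 2(a)

Relabel at random as in Appendix B, and designate arm 2. Put
$$y_k=\inf\{x\bar R(f_x):k(x)=k\}.$$
Since $x\bar R(f_x)\ge z_2$, Lemma 5 gives $y_k\ge3/128$.

If $y_k<t$ for an integer $t\ge1$, then level $k$ contains an $x$ with finite regret and $z_2\le t$. By Lemma 5, this $x$ satisfies the condition of Lemma 9 with $N=N_2$, $\beta=1/4$ and $\tau=8t$. There are therefore at most $96te^{8t}\le e^{20t}$ such levels. Lemma 8 completes the proof. ∎

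### C.2 Proof of Theorem 2(b)

For $K=2$ and $w_k=1/((k+1)(k+2))$, Theorem 1(a) and the trivial bound give
$$R_T(f)\le\min\Big\{\Delta T,\ \frac{C\log\log(16/\Delta)}\Delta\Big\},\qquad\Delta=\Delta_{\min}.\tag{C.1}$$
Use the first term for $\Delta\le T^{-1/2}$ and the second otherwise. This gives $\Delta R_T(f)=O(\log\log T)$, without knowledge of $T$.

For the lower bound, suppose an algorithm has $\sup_f\Delta_{\min}R_T(f)\le t$, with $t\ge1$. Relabel at random, and count only pulls in the first $T$ rounds. Consider $x=2^{-k}$ with $4^k\le T$, and put $n=\lfloor x^{-2}/16\rfloor$.

Since $T\ge2n+1$, one of the two arms receives $n+1$ pulls. This is the only point where the proof of Lemma 5 used the infinite horizon, so its conclusion still holds. There are at least $\log_4T$ such levels. Lemma 9, applied as in Appendix C.1, gives $\log_4T\le e^{20t}$. Hence $t=\Omega(\log\log T)$. ∎

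### C.3 Proof of Theorem 2(c)

The positive claim follows from Theorem 1(a) and (C.1), splitting at $\Delta=\sqrt{\log\log T/T}$.

For the negative claim we do not randomize the labels. By symmetry, assume that regret is finite on $(0,-\gamma)$ for some $\gamma>0$. Then $\Pr[N_2\le n]>0$ for some $n$. This event involves only the first $n$ entries of the second tape. Their laws under means $-\gamma$ and $0$ are mutually absolutely continuous. So the event also has positive probability, say $2\beta$, when both means are zero.

Designate arm 1, so that $\mathbb P_x$ corresponds to the means $(-x,0)$. Let $N$ be the number of pulls of arm 1 before the $(n+1)$-th pull of arm 2, with $N=\infty$ if that pull never occurs. This is a stopping count, and $\mathbb P_0[N=\infty]=2\beta$. By (F1),
$$\mathbb P_x[N>\beta^2/x^2]\ge3\beta/2.\tag{C.2}$$

Suppose, for a contradiction, that $\sup_gR_T(g)=o(\sqrt{T\log\log T})$. Take a large integer $m$ and put $\tau=\frac12\log m$. For $x=2^{-k}$ with $0\le k<m$, let $T=\lfloor\tau/x^2\rfloor+n+1$. If $N>\tau/x^2$, then arm 1 is pulled more than $\tau/x^2$ times by round $T$. Hence
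$$\frac\tau x\,\mathbb P_x[N>\tau/x^2]\le R_T\big((-x,0)\big).$$

For large $m$ we have $\tau\le T\le2\tau/x^2$ and $\log\log T\le4\tau$. The right side is thus $o(\tau/x)$ as $m\to\infty$, uniformly over $k<m$. So, for large $m$, $\mathbb P_x[N>\tau/x^2]\le\beta/2$ at all these levels.

Together with (C.2), this shows that all $m$ levels satisfy the condition of Lemma 9. That lemma gives
$$m\le\beta^{-2}\sqrt m\,\big(2+\log_4(\tau/\beta^2)\big),$$
which is false for large $m$. ∎
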